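# Which Learning Algorithms Can Be Improved Without Assumptions? A Characterization for Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** One learning algorithm *dominates* another if its expected error is no larger for every distribution and smaller for some. This paper characterizes the undominated algorithms for zero-one loss, finitely many labels, and independent identically distributed training and test examples. At any fixed training set size, an algorithm is undominated if and only if, on each finite set of inputs, its guesses minimize some strictly concave function of the data set completed by the guess. The criterion carries over to off-training-set error on Euclidean space, apart from a gap concerning guesses made at discontinuities. For large training sets there is a dichotomy. A finite table of stable behavior either is that of a penalized log-loss minimizer, or every algorithm exhibiting it is dominated, with a gain that stays bounded away from zero on an open set of distributions. For two labels, the second case includes voting with any bounded continuous symmetric kernel that is not positive semidefinite. It also includes cross-validation among two or more fixed Gaussian voting bandwidths, although no single one of those votes is dominated.

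> "We are to admit no more causes of natural things than such as are both true and sufficient to explain their appearances." Isaac Newton, *Principia*, Book III, Rule I.

## 1 Introduction

It is often taken for granted that under zero-one loss every change to a learning algorithm is a trade, with gains on some problems paid for on others. The no-free-lunch (NFL) theorems prove this for off-training-set (OTS) error on a finite input space (Wolpert 1996a).

Those theorems do not apply when test inputs can repeat training inputs, or when inputs are continuous. For those settings, two of Wolpert's questions take a concrete form. Can a general technique such as cross-validation be defended without assumptions? And when an algorithm is said to embody an assumption, is there really an assumption under which it is the right one to use? This paper approaches both by determining which algorithms can be improved at no cost.

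Sections 2 and 3 set up the comparison. Section 4 shows that the undominated algorithms are exactly those obeying a form of Occam's razor: try each label at the test point, and keep one that makes the resulting data set simplest. Any strictly concave function of the example counts may serve as the measure of complexity. Equivalently, on each finite set of inputs the algorithm is Bayes-optimal for a prior of full support. An elementary geometric test decides this condition on each such set.

Section 5 concerns the size of the improvement. If an algorithm's stable large-sample behavior cannot be explained by minimizing log loss plus a penalty, the improvement does not vanish as the training set grows. This separates methods in common use. A Gaussian kernel vote is undominated, whereas an Epanechnikov vote is dominated. Choosing among fixed Gaussian bandwidths by cross-validation also gives a dominated algorithm. These conclusions hold for OTS error.

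The dominating algorithms are not offered as practical replacements. They change guesses on particular kinds of data sets, and their gain may be small. Also, an undominated algorithm can be poor on the problem at hand, and nothing here singles out one measure of simplicity.

The closest earlier work is the complete class theory of statistical decisions, where undominated rules are called admissible (Wald 1950; Karlin and Rubin 1956; Brown 1981). Section 5.4 compares the results and credits the ideas used. The proofs are in the appendices.

## 2 Dominance and Off-Training-Set Error

Write $P=(\pi,f)$ for a distribution of examples, with sampling distribution $\pi$ and target $f(y\mid x)$. Let $\mathcal E_A(P)$ be the probability that algorithm $A$ errs on a test example after seeing $m$ training examples, all drawn independently from $P$. This is the conventional (IID) error.

1. Algorithm $B$ *dominates* $A$ if $\mathcal E_B(P)\le\mathcal E_A(P)$ for all $P$, with strict inequality for some $P$. Both algorithms receive the same number of examples.

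2. On a finite input space with OTS error, there is no dominance. For fixed $\pi$, the difference of two expected OTS errors is a polynomial in $f$ whose uniform average is zero (Wolpert 1996a, Theorem 2). If it is nonnegative, it vanishes.

3. If $\pi$ has a density on $\mathbb R^k$, the test input is almost surely new, so $\mathcal E_A$ is also the OTS error. Say that $B$ *OTS-dominates* $A$ if point 1 holds with $P$ restricted to such distributions.

4. For discrete $\pi$, the IID and OTS errors differ by at most $m\max_x\pi(x)$. So on a fine grid with well-spread $\pi$, the comparisons below hold for OTS error up to $2m\max_x\pi(x)$. See also Roos et al. (2006) and Sterkenburg and Grünwald (2021).

## 3 The Formalism

### 3.1 Algorithms and Data Sets.

1. The input space $\mathbf X$ is any measurable space with measurable points. The label set $\mathbf Y$ is finite. Until Section 5, $m\ge1$ is fixed.

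2. An algorithm is a measurable function $A(y\mid d,q)$, the probability of guessing $y$ at test input $q$ given training set $d$. Averaging over the orderings of $d$ leaves $\mathcal E_A$ unchanged. Every algorithm is replaced by this average.

3. For finite $W\subseteq\mathbf X$, a data set with inputs in $W$ is then a count vector $s\in\mathbb N^{W\times\mathbf Y}$. Its size is $|s|$, and its input counts are $n_s(x)=\sum_y s(x,y)$. Write $e_{x,y}$ for a unit vector and $p^s=\prod p(x,y)^{s(x,y)}$.

4. The *completed data sets* form $S_W=\{s:|s|=m+1\}$. Guessing $y$ at $q$ completes $d$ to $d+e_{q,y}$.

### 3.2 Moves and Entropies.

5. A *move* is a pair $(s,t)=(d+e_{q,y},\,d+e_{q,y'})$ with $y'\ne y$. It is a *move of $A$* if $A(y\mid d,q)>0$. So a move of $A$ overrules one of its guesses.

6. An *entropy* is a strictly concave real function $H$ on the convex hull of $S_W$. It is *compatible* with a set of moves if $H(s)\le H(t)$ for each of them.

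7. $A$ is a *minimum-entropy algorithm* if, for every finite $W$, some entropy is compatible with its moves on $W$. That is, $A$ only guesses labels minimizing $H(d+e_{q,y})$. The entropy may depend on $W$ and $m$.

### 3.3 The Effect of Changing a Guess.

8. Let $U_x$, for $x\in W$, be disjoint measurable sets. They will be points or small balls. Put
$$p(x,y)=P(U_x\times\{y\}),\qquad p_0=1-\sum p(x,y),\qquad N_m(d)=\frac{m!}{(m-|d|)!\prod d(x,y)!}.$$
Suppose that whenever the training set has counts $d$ in the cells $U_x\times\{y\}$ and $q$ lies in a given $U_x$, probability $\beta$ is transferred from guess $y$ to guess $y'$. The error decreases by exactly
$$\beta\,N_m(d)\,p_0^{\,m-|d|}\left(p^{d+e_{x,y'}}-p^{d+e_{x,y}}\right).\tag{3.1}$$
The effects of several transfers add. They define an algorithm provided no guess loses more probability than it has.

## 4 The Characterization Theorems

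### 4.1 Comparison over All Distributions.

The following *peeling test* applies to any set of moves. Start with $R=S_W$. Call a point of $R$ *blocked* if it is not a vertex of the convex hull of $R$, or can be reached from such a point by moves within $R$. Delete all unblocked points and repeat. The test succeeds if $R$ eventually becomes empty.

**Lemma 1.** *For any set of moves on $S_W$, the following are equivalent.*

1. *There are no weights $\lambda(s,t)\ge0$ on the moves for which*
$$G_\lambda(p)=\sum\lambda(s,t)\,(p^t-p^s)$$
*is nonnegative for all $p\ge0$ and not identically zero.*
2. *The peeling test succeeds.*
3. *Some prior $\nu$ of full support on the distributions over $W\times\mathbf Y$ satisfies $\int p^s\,d\nu\ge\int p^t\,d\nu$ for every move.*
4. *Some entropy is compatible with the moves.*

*When these conditions fail, the weights in (1) can be supported on moves that all have the same input counts.*

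The proof is in Appendix A. Combining the lemma with equation 3.1 gives the first main result (Appendix B).

**Theorem 1.** *For any algorithm $A$ and any fixed $m$, the following are equivalent.*

1. *No algorithm dominates $A$.*
2. *$A$ is a minimum-entropy algorithm.*
3. *For every finite $W$, $A$ is Bayes-optimal for a prior of full support on the distributions over $W\times\mathbf Y$.*
4. *For every finite $W$, the moves of $A$ pass the peeling test.*

The prior in (3) may couple $\pi$ to $f$. For a given $W$ and list of moves, (4) is decidable in time polynomial in $|S_W|$, since vertices can be recognized by linear programming.

**Corollary 1.** *If $\mathbf X$ is countable, then for every algorithm there is a minimum-entropy algorithm that is at least as good for every distribution.*

For the smallest illustration, take one input, two labels and $m=1$. The completed data sets are $++$, $+-$ and $--$. The algorithm that copies the training label passes the test. The algorithm that contradicts it has moves from the midpoint $+-$ to both ends, so it fails. Overruling it gains $(p_+-p_-)^2$.

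### 4.2 Off-Training-Set Error.

Let $\mathbf X=\mathbb R^k$. An *$\varepsilon$-displacement* of $(d,q)$ moves each of its $m+1$ inputs separately by less than $\varepsilon$, keeping the labels. A guess $y$ at $(d,q)$ is

- *firm* if, for some $\varepsilon>0$, its probability is bounded away from zero over all $\varepsilon$-displacements;
- *possible* if, for every $\varepsilon>0$, its probability is positive at some $\varepsilon$-displacement.

Moves are called firm or possible according to the guess they overrule. The two notions agree wherever $A$ is locally constant in the inputs.

**Theorem 2.** *(a) Suppose that for some finite $W$ no entropy is compatible with the firm moves of $A$. Then there is an algorithm $B$ with $\mathcal E_B\le\mathcal E_A$ for all $P$ such that, for every $\pi$ of full support, the inequality is strict for some target. In particular, $B$ OTS-dominates $A$.*

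*(b) Suppose that for every finite $W$ some entropy is compatible with the possible moves of $A$. Then no algorithm OTS-dominates $A$.*

The competitors in (b) need only be measurable. The proof is in Appendix B.

### 4.3 Examples.

**Example 1: Penalized fitting with trial labels.** Take any family of models $\theta$, with a finite nonnegative loss $\ell$ and penalty $R$. The function
$$H(s)=\inf_\theta\Big[R(\theta)+\sum s(x,y)\,\ell(\theta;x,y)\Big]$$
is concave, even when the optimization over $\theta$ is not convex. Guess a label minimizing $H(d+e_{q,y})$, breaking ties in favor of a label seen most often at $q$. For small $\varepsilon>0$, $H(s)-\varepsilon\|s\|^2$ is a compatible entropy. So this algorithm is undominated.

**Example 2: Kernel votes.** Let $\mathbf Y=\{-1,1\}$ and $\sigma_s(x)=s(x,1)-s(x,-1)$. The vote with symmetric kernel $K$ guesses the sign of $\sum_i y_iK(q,x_i)=(K\sigma_d)(q)$. Set
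$$H(s)=-\sigma_s^{T}K\sigma_s-\|n_s\|^2.$$
Then $H(d+e_{q,-1})-H(d+e_{q,1})=4(K\sigma_d)(q)$.

If $K$ is strictly positive definite, $H$ is a compatible entropy under every tie rule. If $K$ is also continuous, every possible guess $y$ satisfies $y(K\sigma_d)(q)\ge0$, so Theorem 2(b) applies. If $K$ is only positive semidefinite, $H$ is concave, and the tie rule of Example 1 makes the vote undominated.

**Example 3: Selecting a kernel.** Take finitely many continuous, strictly positive definite kernels $K_j$, with penalties $R_j$. Guess a label whose completed data set minimizes
$$\min_j\,[R_j-\sigma_s^TK_j\sigma_s].$$
Subtracting $\|n_s\|^2$ turns this into a minimum of finitely many entropies, which is an entropy. As in Example 2, the algorithm is neither dominated nor OTS-dominated.

### 4.4 Relation to the NFL Theorems.

On a discrete space, OTS error involves only moves for which $q$ does not occur in $d$. Such a move preserves $\|s\|^2$. The single entropy $-\|s\|^2$ is therefore compatible with the OTS moves of every algorithm. This is the form that the NFL equivalence takes here.

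In Euclidean space, a test input can be new and yet so close to training inputs that the algorithm treats them as copies. Concavity then becomes a real constraint, although no credit is given for memorization.

## 5 Large Training Sets

Throughout this section $\mathbf X=\mathbb R^k$, and algorithms are defined for every $m$.

### 5.1 A Dichotomy.

A *table* consists of:

- a finite set $W\subset\mathbb R^k$;
- distinct distributions $\mu_1,\dots,\mu_L$ on $W\times\mathbf Y$, with positive rational entries and the same input marginal;
- for each $i$, a classifier $h_i:W_i\to\mathbf Y$ on a subset $W_i\subseteq W$.

An algorithm *follows* the table if there are disjoint open balls $U_x$ centered at the points of $W$, and constants $c,\delta>0$, with the following property for all large $m$ and all $i$. If the training frequency of every cell $U_x\times\{y\}$ is within $\delta$ of $\mu_i(x,y)$, then for $x\in W_i$ the algorithm guesses $h_i(x)$ with probability at least $c$ at every $q\in U_x$.

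Write $\ell(\mu,f)=-\sum\mu(x,y)\log f(y\mid x)$. The table is *penalized* if there are strictly positive targets $f_i$ on $W$ and real penalties $R_i$ such that $h_i(x)$ maximizes $f_i(\cdot\mid x)$ for $x\in W_i$, and
$$R_i+\ell(\mu_i,f_i)<R_j+\ell(\mu_i,f_j)\qquad(i\ne j).\tag{5.1}$$
So the table is penalized when minimizing log loss plus one fixed penalty, over some list of models, reproduces it.

Say that $A$ is *dominated by a fixed margin* if there are an algorithm $B$, a constant $\gamma>0$, an integer $m_1$ and a nonempty weakly open set $O$ of distributions such that
$$\mathcal E_B(P)\le\mathcal E_A(P)\quad\text{for all }P\text{ and all }m,$$
$$\mathcal E_B(P)\le\mathcal E_A(P)-\gamma\quad\text{for all }P\in O\text{ and all }m\ge m_1.$$
Every such $O$ contains distributions with input densities, so the margin is also a margin in OTS error.

**Theorem 3.** *(a) If a table is penalized, some algorithm following it is undominated at every $m$. This remains true when the comparison is restricted to any one sampling distribution $\pi$.*

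*(b) If a table is not penalized, every algorithm following it is dominated by a fixed margin.*

The proof is in Appendix C. Part (a) concerns one suitable algorithm. Others following the same table may be dominated for reasons the table does not record.

For two labels there is a convenient obstruction. Call a table with $L=2$ a *reversal* if, wherever $\sigma_{\mu_1}(x)\ne\sigma_{\mu_2}(x)$, both classifiers are defined and
$$h_2(x)=-h_1(x)=\operatorname{sign}\big(\sigma_{\mu_1}(x)-\sigma_{\mu_2}(x)\big).$$
In a reversal, the guesses move against the evidence wherever the evidence changes.

A reversal is never penalized. Adding the two inequalities 5.1 would give
$$\sum_x\big(\sigma_{\mu_1}(x)-\sigma_{\mu_2}(x)\big)\left[\log\frac{f_1(1\mid x)}{f_1(-1\mid x)}-\log\frac{f_2(1\mid x)}{f_2(-1\mid x)}\right]>0,$$
whereas every summand is nonpositive.

### 5.2 Implications for Kernel Methods.

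**Theorem 4.** *Let $\mathbf Y=\{-1,1\}$, and let $K$ be a bounded continuous symmetric kernel that does not depend on $m$. The $K$-vote has a tie rule making it undominated at every $m$ if and only if $K$ is positive semidefinite. If $K$ is not positive semidefinite, the vote is dominated by a fixed margin under every tie rule.*

The proof is in Appendix D. The theorem gives a reason to use positive semidefinite kernels that involves no assumption about the target. For instance, the Epanechnikov kernel $(1-\|x-x'\|^2)_+$ fails the condition, since its restriction to a line has a Fourier transform that takes negative values.

### 5.3 Implications for Cross-Validation.

Consider $V$-fold cross-validation with fold sizes differing by at most one. It selects a candidate with the fewest total validation mistakes and retrains that candidate on all the data. Any $2\le V\le m$ is allowed, and $V$ may depend on $m$. This includes leave-one-out cross-validation.

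**Theorem 5.** *Let $\mathbf Y=\{-1,1\}$ and $k\ge1$. Fix $\beta_1>\dots>\beta_J>0$ with $J\ge2$, and take as candidates the votes with kernels $\exp(-\beta_j\|x-x'\|^2)$. No candidate is dominated or OTS-dominated at any $m$. Cross-validation among the candidates is dominated by a fixed margin. Both statements hold under all tie rules.*

The proof is in Appendix D. Wolpert (1996b) showed that no prior justifies cross-validation irrespective of the candidates. Here the candidates are fixed and standard, and one competitor is at least as good for every distribution, hence for every prior. Example 3 shows that selection among the same kernels can be done without creating this defect.

### 5.4 Differences between These Theorems and Earlier Work.

1. Complete class theory identifies admissible rules as Bayes rules or limits of them (Wald 1950). Being Bayes for some prior imposes no restriction here, since every algorithm is optimal when labels are pure noise. For finite sample spaces, stepwise Bayes constructions use sequences of priors (Brown 1981). That a prior of full support is sufficient is classical. Theorem 1 shows that in the present problem a single such prior is also necessary, and reduces its existence to a geometric test.

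2. With one input and two labels, the criterion is the monotonicity principle of Karlin and Rubin (1956). A reversal at a single input rests on the same principle. Convexity appears in Birnbaum's (1955) complete classes of tests, and Cohen and Sackrowitz (2005) prove inadmissibility for a procedure that makes several decisions at once.

3. Cohen (1966) and Cline (1988) obtain positivity conditions for admissible linear and kernel estimators. They use squared error, whereas Theorem 4 concerns zero-one loss.

4. Cover and Hart (1967) consider admissibility within the nearest neighbor family. Cucala et al. (2009) examine whether a probabilistic form of that family has a coherent joint distribution. Bleakley and Ramdas (2026) study beating chance with one example per class. Theorems 1 and 3 allow arbitrary algorithms on both sides of the comparison.

5. The moves are a version of the one-inclusion graph (Haussler et al. 1994) in which inputs may repeat with conflicting labels. Asilis et al. (2024) relate orientations of that graph to regularization, for worst-case learning of a given class. The use of trial labels in Example 1 is familiar from transduction (Gammerman et al. 1998).

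6. The nonnegative polynomials in the proofs come from the arithmetic-geometric mean inequality, as in Reznick (1989). The inequalities 5.1 are of the kind used by Afriat (1967) to decide whether observed choices come from an objective. Theorem 3 converts their failure into an exact finite-sample improvement with a nonvanishing margin.

## Appendix A. Proof of Lemma 1

All polynomials here are homogeneous of degree $m+1$, so it makes no difference whether $p$ is normalized. Two facts will be used.

**(F1)** If a count vector $s=\sum_t\alpha_t t$ is a convex combination of count vectors, then $p^s\le\sum_t\alpha_tp^t$ for $p\ge0$. This is the weighted arithmetic-geometric mean inequality.

**(F2)** If $v$ is a vertex of the convex hull of a finite set $R$, the ratios $p^s/p^v$ for $s\in R\setminus\{v\}$ can be made simultaneously arbitrarily small with $p>0$. To see this, take $\theta$ with $\langle\theta,v\rangle>\langle\theta,s\rangle$ for all those $s$, put $p=e^{\tau\theta}$ coordinatewise, and let $\tau\to\infty$.

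**(1) implies (2).** Suppose every point of a nonempty $R$ is blocked. Define a Markov chain on $R$ as follows. From a nonvertex $s$, jump to a random vertex $s'$ with mean $s$. From a vertex $t$, step to its predecessor $b(t)$ on a shortest chain of moves leading from the nonvertices to $t$.

Steps of the second kind shorten that chain, so every closed communicating class contains a nonvertex. Let $\rho$ be the stationary distribution of one such class. Stationarity gives
$$\sum_{t\text{ vertex}}\rho(t)\big(p^t-p^{b(t)}\big)=\sum_{s\text{ nonvertex}}\rho(s)\big(E[p^{s'}\mid s]-p^s\big).$$
The left side has the form $G_\lambda$. Each bracket on the right is a nonzero polynomial, and is nonnegative by (F1). So (1) fails.

Every step preserves the input counts in expectation. Stationarity of $\|n_s\|^2$ therefore forces every step within the class to preserve them exactly. This proves the last assertion of the lemma.

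**(2) implies (3).** Let $V_1,\dots,V_J$ be the successively deleted sets, and put $R_j=\bigcup_{i\ge j}V_i$. The points of $V_j$ are vertices of the convex hull of $R_j$. No move goes from $R_{j+1}$ into $V_j$, since its endpoint would have been blocked. It is therefore enough to find a prior whose moments $\int p^s\,d\nu$ equal a constant $T_j$ on each $V_j$, with $T_1\ge\dots\ge T_J$.

Let $C_j$ be the convex cone generated by the vectors $(p^s)_{s\in R_j}$ with $p>0$. Call a measure on the simplex *good* if it is a positive multiple of the uniform distribution plus finitely many interior point masses.

The moment vectors of good measures are exactly the interior points of $C_j$. Indeed, a nonzero linear functional that is nonnegative on $C_j$ is a nonzero nonnegative polynomial, so its uniform integral is positive. By separation, the uniform moment vector $u$ is interior, and it stays interior when elements of $C_j$ are added. Conversely, an interior point $z$ has $z-\varepsilon u\in C_j$ for small $\varepsilon>0$.

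Now induct downward on $j$, starting from any good measure. Suppose a good measure has the required moments on $R_{j+1}$. Its moment vector on $R_j$ is interior to $C_j$. By (F2), the coordinate vector of each $v\in V_j$ lies in the closure of $C_j$. We may therefore raise the coordinates in $V_j$ to a common, sufficiently large value and remain in the interior. The resulting vector is represented by a good measure. At $j=1$, normalize that measure.

**(3) implies (4).** Put $H(s)=-\log\int p^s\,d\nu$ for real $s\ge0$ with $|s|=m+1$. This is finite, satisfies $H(s)\le H(t)$ on the moves, and is concave by Hölder's inequality. Equality in that inequality for $s$ and $t$ requires $p^s$ and $p^t$ to be proportional $\nu$-almost everywhere. Full support then forces $s=t$.

**(4) implies (1).** Suppose $G_\lambda=\sum_s c(s)p^s$ is not identically zero. Let $h$ be the minimum of $H$ on the support of $c$. No move enters $\{H\le h\}$ from outside, so
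$$\sum_{H(s)\le h}c(s)\le0.$$
Hence some $v$ has $H(v)=h$ and $c(v)<0$. By strict concavity, $v$ is a vertex of the convex hull of the support of $c$. By (F2), $G_\lambda(p)<0$ for some $p>0$. QED.

## Appendix B. Proofs for Section 4

For algorithms $A$ and $B$, let $\Delta(z_0,\dots,z_m)$ be the symmetrization, over the examples $z_i=(x_i,y_i)$, of $(B-A)(y_0\mid z_1,\dots,z_m,x_0)$. Then
$$\mathcal E_A(P)-\mathcal E_B(P)=\int\Delta\,dP^{m+1}.\tag{B.1}$$

**Proof of Theorem 1.** An algorithm is Bayes-optimal for $\nu$ exactly when its guesses maximize $\int p^{d+e_{q,y}}d\nu$. So by Lemma 1, it suffices to show that $A$ is undominated exactly when condition (1) of that lemma holds for every $W$.

Suppose the condition fails, with weights $\lambda$. Take $U_x=\{x\}$, and for each move transfer probability $\varepsilon\lambda(s,t)/N_m(d)$. This is legitimate for small $\varepsilon>0$. By equation 3.1, the error decreases by $\varepsilon G_\lambda(p)$ for every $P$. So $A$ is dominated.

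Conversely, suppose the condition holds for every $W$, and $\mathcal E_B\le\mathcal E_A$ everywhere. For a distribution $p$ on $W\times\mathbf Y$,
$$\mathcal E_A(p)-\mathcal E_B(p)=\sum_{d,q,y,y'}N_m(d)\,A(y\mid d,q)\,B(y'\mid d,q)\big(p^{d+e_{q,y'}}-p^{d+e_{q,y}}\big).$$
This is a nonnegative $G_\lambda$, so it is identically zero. By equation B.1, its coefficients are positive multiples of the values of $\Delta$. Since $W$ is arbitrary, $\Delta$ vanishes everywhere. Thus $\mathcal E_B(P)=\mathcal E_A(P)$ for every $P$. QED.

**Proof of Corollary 1.** The algorithms form a compact set under pointwise convergence, and each $\mathcal E_B(P)$ is continuous in $B$ by dominated convergence. Choose a sequence $P_j$ that is dense in total variation. Among the algorithms never worse than $A$, take one minimizing $\sum_j2^{-j}\mathcal E_B(P_j)$. Errors are continuous in $P$, so an algorithm dominating it would have a smaller sum. Now apply Theorem 1. QED.

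**Proof of Theorem 2.** (a) Take the weights from Lemma 1, all with the same input counts $n$. Choose disjoint balls $U_x$ so small that each relevant firm guess has probability bounded away from zero throughout them. The transfers used above then gain $\varepsilon G_\lambda(p)\ge0$ for every $P$.

If $\pi$ has full support, write $p(x,y)=\pi(U_x)\phi(y\mid x)$. Then
$$G_\lambda(p)=G_\lambda(\phi)\prod_x\pi(U_x)^{n(x)}.$$
Since $G_\lambda$ is not identically zero, this is positive for some conditional probabilities $\phi$. Take a target equal to $\phi(\cdot\mid x)$ on each $U_x$.

(b) Suppose $B$ is never worse than $A$ on distributions with input densities. Take distinct $x_0,\dots,x_m$ forming a Lebesgue point of $\Delta$ for every labeling, and let $W$ be their set.

Define algorithms $A_\varepsilon$ and $B_\varepsilon$ on $W$ by displacing each input independently and uniformly in a centered cube of side $\varepsilon$, then running $A$ or $B$. Their errors equal those of $A$ and $B$ on distributions with input densities. So $B_\varepsilon$ is never worse than $A_\varepsilon$.

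There are finitely many guesses on $W$, so for small $\varepsilon$ every move of $A_\varepsilon$ is a possible move of $A$. Theorem 1, applied with input space $W$, shows that the two errors coincide. The coefficient of $\prod_i p(x_i,y_i)$ in their difference is $(m+1)!$ times the average of $\Delta$ over the product of the cubes. That average is therefore zero.

Letting $\varepsilon\to0$ shows that $\Delta=0$ at the chosen inputs, hence almost everywhere. By equation B.1, the errors of $A$ and $B$ agree whenever $\pi$ has a density. QED.

## Appendix C. Proof of Theorem 3

**Part (a).** Perturb the $f_i$ so that at each input their label probabilities are distinct, with $h_i(x)$ still the most probable label and equation 5.1 still valid. Extend them to $\mathbb R^k$ by using the nearest point of $W$, with a fixed tie rule.

At training set size $m$, give $f_i$ prior weight proportional to $\tau_i e^{-mR_i}$, where $\tau_i\in[1,2]$. A tie between two posterior label probabilities is a nontrivial linear equation in $\tau$. There are finitely many such equations, so choose $\tau$ to avoid them all. Let $A$ make the Bayes guess, which does not depend on $\pi$.

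Fix $\pi$. An algorithm at least as good as $A$ on every $f_i$ is also Bayes-optimal. All labelings have positive probability, so it agrees with $A$ for $\pi$-almost all inputs and all labels. It therefore has the same error on every target.

Finally, take balls inside the nearest-point regions of $W$. If the cell frequencies are within $\delta$ of $\mu_i$, the average log loss of each $f_j$ is $\ell(\mu_i,f_j)+O(\delta)$. For small $\delta$, equation 5.1 makes the posterior concentrate on $f_i$, uniformly over these training sets. So $A$ follows the table.

**Part (b).** Let $A$ follow a table that is not penalized. Shrink $\delta$ below half the smallest entry of any $\mu_i$. All constants below are independent of $m$.

*Step 1: A finite certificate.* Consider this system in the unknowns $\varphi_i\in\mathbb R$ and $g_i\in\mathbb R^{W\times\mathbf Y}$:
$$\varphi_j-\varphi_i+\langle g_i,\mu_i-\mu_j\rangle>0\quad(i\ne j),$$
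$$g_i(x,h_i(x))-g_i(x,y)\ge0\quad(x\in W_i,\ y\ne h_i(x)).$$

It has no solution. Otherwise, put $f_i(y\mid x)\propto e^{g_i(x,y)}$. Since the input marginals agree, $\ell(\mu_j,f_i)=Z_i-\langle g_i,\mu_j\rangle$ with $Z_i$ independent of $j$. The penalties $R_i=\langle g_i,\mu_i\rangle-\varphi_i-Z_i$ would then make the table penalized.

Motzkin's transposition theorem (Schrijver 1986) says that an unsolvable finite homogeneous system of strict and weak linear inequalities has a nonnegative combination of its left sides that vanishes identically and gives positive weight to some strict inequality. For rational data the weights can be taken to be integers. So there are integers $\lambda_{ij}\ge0$, not all zero, and $\kappa_{ixy}\ge0$, with
$$\Lambda_i:=\sum_j\lambda_{ij}=\sum_j\lambda_{ji},\tag{C.1}$$
$$w_i:=\sum_j\lambda_{ij}(\mu_i-\mu_j)=\sum_{x,y}\kappa_{ixy}\big(e_{x,y}-e_{x,h_i(x)}\big).\tag{C.2}$$
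Discard the indices with $\Lambda_i=0$.

*Step 2: Choosing where to gain.* Write $\mathrm{Ent}(p)=-\sum p\log p$. For $i\ne j$, the function
$$\xi\mapsto\mathrm{Ent}(\mu_i+\xi)-\mathrm{Ent}(\mu_j+\xi)$$
has nonzero derivative at $0$ on the hyperplane $\sum\xi=0$, because $\log(\mu_i/\mu_j)$ is not constant. So we can choose $\xi$ in that hyperplane, with $\|\xi\|_\infty<\delta/4$, for which the distributions $\nu_i=\mu_i+\xi$ have distinct values of $\mathrm{Ent}$. Renumber so that $\nu_1$ has the smallest.

For $j\ne1$, Gibbs' inequality gives
$$\langle\log\nu_1,\nu_1-\nu_j\rangle\ge\mathrm{Ent}(\nu_j)-\mathrm{Ent}(\nu_1)>0.$$
By equation C.2, it follows that
$$\nu_1^{\,w_1}>1.\tag{C.3}$$

Let $M$ be the largest multiple of a common denominator of the $\mu_i$ that is at most $m$. For a small $\eta\in(0,\delta/4)$, define
$$\mathcal B_m=\{s\in\mathbb N^{W\times\mathbf Y}:\ |s|\le m+1,\ \|s/m-\nu_1\|_\infty\le\eta\},\qquad s_i=s+M(\mu_i-\mu_1).$$
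Then $s_1=s$ and $|s_i|=|s|$. By Stirling's formula,
$$\log\frac{N_{m+1}(s_i)}{N_{m+1}(s)}=m\big[\mathrm{Ent}(s_i/m)-\mathrm{Ent}(s/m)\big]+O(\log m).$$
So $\eta$ can be fixed such that, for all large $m$,
$$N_{m+1}(s_i)\ge N_{m+1}(s)\qquad\text{for all }i\text{ and all }s\in\mathcal B_m.\tag{C.4}$$

*Step 3: The new algorithm.* For each $i$, fix an ordering of the unit steps on the right of equation C.2. For each $s\in\mathcal B_m$, these steps form a path of bounded length from $s_i$ to $s_i+w_i$. Each step has the form
$$d+e_{x,h_i(x)}\ \longrightarrow\ d+e_{x,y}.$$
For this step, make the transfer of equation 3.1 from $h_i(x)$ to $y$, with
$$\beta=\varepsilon\,N_{m+1}(s)/N_m(d).$$

We check that the transfers are legitimate for large $m$. The vector $d/m$ is within $\delta$ of $\mu_i$, so the guess $h_i(x)$ has probability at least $c$. The entries of $d$ are of order $m$ and differ boundedly from those of $s_i$. Also $m-|d|=m+1-|s_i|$. Hence $N_m(d)/N_{m+1}(s_i)$ is bounded below by a positive constant, and equation C.4 gives $\beta=O(\varepsilon)$.

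Given $i$ and a position along its path, $d$ determines $s$. So each $d$ is involved in boundedly many transfers, and a sufficiently small constant $\varepsilon>0$ keeps their total below $c$.

Let $B$ be the resulting algorithm, with $B=A$ for the remaining small values of $m$. Summing equation 3.1 along the paths gives, for every $P$,
$$\mathcal E_A(P)-\mathcal E_B(P)=\varepsilon\sum_{s\in\mathcal B_m}N_{m+1}(s)\,p_0^{\,m+1-|s|}\sum_i\big(p^{s_i+w_i}-p^{s_i}\big).\tag{C.5}$$

*Step 4: $B$ never loses.* Since $s_i-s_j=M(\mu_i-\mu_j)$,
$$M(s_i+w_i)+\sum_j\lambda_{ij}s_j=(M+\Lambda_i)\,s_i.$$
By (F1), therefore,
$$D_i:=p^{s_i+w_i}-p^{s_i}+\frac1M\sum_j\lambda_{ij}\big(p^{s_j}-p^{s_i}\big)\ge0.$$
By equation C.1, $\sum_iD_i$ is exactly the inner sum in equation C.5. So $\mathcal E_B(P)\le\mathcal E_A(P)$ for every $P$.

*Step 5: The margin.* For $p>0$, the same inner sum is at least
$$D_1\ge p^s\big(p^{w_1}-1-\Lambda_1/M\big).$$
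Thus
$$\mathcal E_A(P)-\mathcal E_B(P)\ge\varepsilon\,\big(p^{w_1}-1-\Lambda_1/M\big)\Pr(\text{the cell counts of }m+1\text{ examples lie in }\mathcal B_m).$$

Let $O$ consist of the $P$ with $P(U_x\times\{y\})>\nu_1(x,y)-\eta'$ for every cell. This set is nonempty and weakly open, because the cells are open. Since $\nu_1$ has total mass one, $p$ is within $O(\eta')$ of $\nu_1$ throughout $O$.

Take $\eta'>0$ small. By Chebyshev's inequality, the probability above tends to one uniformly on $O$. By equation C.3, the bracket is eventually bounded below by a positive constant, also uniformly on $O$. QED.

## Appendix D. Proofs of Theorems 4 and 5

Both proofs use the following observation. Suppose $K$ is bounded and continuous and $(K\sigma_\mu)(x)\ne0$. For sufficiently small balls and $\delta$, every training set with cell frequencies within $\delta$ of $\mu$ makes the vote guess the sign of $(K\sigma_\mu)(x)$ throughout $U_x$. This is because the vote, divided by the number of examples, differs from $(K\sigma_\mu)(x)$ by at most the oscillation of $K$ on pairs of balls plus $O(\delta)\sup|K|$.

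**Proof of Theorem 4.** The positive semidefinite case is Example 2.

Otherwise, take a smallest finite $W$ on which the kernel matrix is not positive semidefinite, and an eigenvector $v$ with negative eigenvalue. By minimality, no entry of $v$ is zero. So $v(x)(Kv)(x)<0$ for every $x\in W$.

Perturb and rescale $v$ so that it is rational and $\|v\|_\infty<1/|W|$, keeping these inequalities. Set
$$\mu_1(x,y)=\tfrac12\big(|W|^{-1}+y\,v(x)\big),\qquad \mu_2(x,y)=\tfrac12\big(|W|^{-1}-y\,v(x)\big).$$
By the observation, the vote follows the table with $h_1=-\operatorname{sign}v$ and $h_2=\operatorname{sign}v$. This is a reversal, so Theorem 3(b) applies. QED.

**Proof of Theorem 5.** Gaussian kernels are continuous and strictly positive definite, so Example 2 covers the candidates. It remains to find a reversal that cross-validation follows.

*The configuration.* Fix $\beta\in(\beta_2,\beta_1)$ and put $T=e^{\beta_2}>1$. Choose $a$ so large that $(T+1)e^{-\beta_Ja^2}<1$. Put
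$$b=\sqrt{a^2+1},\qquad \eta=e^{-\beta_1a^2}\big(1-e^{\beta_2-\beta_1}\big)\in(0,1).$$
For a large $t$, put
$$v_0=e^{-\beta t^2},\qquad u=\eta+\tfrac32v_0\,e^{-\beta_1(b+t)^2}.$$
Take $t$ large enough that $2v_0<\min(\eta,T-1)$ and $u<1$. Place four inputs on a line, with signed masses as follows, where $v$ is either $v_0$ or $2v_0$.

| Input | $-a$ | $0$ | $b$ | $b+t$ |
|---|---|---|---|---|
| $\sigma$ | $-1$ | $u$ | $T$ | $-v$ |

Call candidate $1$ narrow and the others wide. Their scores $K_j\sigma$ have the following signs.

- At $-a$, every score is at most $-1+(T+1)e^{-\beta_Ja^2}<0$.
- At $b$, every score is at least $T-1-2v_0>0$.
- At $0$, the score of candidate $j$ is
$$u+e^{-\beta_ja^2}\big(e^{\beta_2-\beta_j}-1\big)-v\,e^{-\beta_j(b+t)^2}.$$
For a wide candidate this is at least $u-v>0$. For the narrow candidate it equals $(\tfrac32v_0-v)e^{-\beta_1(b+t)^2}$, which is positive for $v=v_0$ and negative for $v=2v_0$.
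- At $b+t$, the narrow score is at most $-v_0+(T+1)e^{-\beta_1t^2}$. Each wide score is at least $-2v_0+(T-1)e^{-\beta_2t^2}$. For large $t$, the first bound is negative and the second is positive.

A guess opposite to the sign of $\sigma(x)$ adds $|\sigma(x)|$ to the error, up to a common scale factor. So the candidates compare as follows.

| Case | Narrow excess error | Wide excess error | Best | Its guess at $b+t$ |
|---|---|---|---|---|
| $v=v_0$ | $0$ | $v_0$ | narrow | $-1$ |
| $v=2v_0$ | $u$ | $2v_0<u$ | wide | $+1$ |

The two cases differ only at $b+t$. More evidence for $-1$ there changes the guess to $+1$.

All the required inequalities are strict. We can therefore make the signed masses rational, keeping the first three the same in both cases, and rescale them so that $|\sigma|<1/4$. The two distributions $\mu(x,y)=\tfrac12(\tfrac14+y\,\sigma(x))$, with the guesses just found at $b+t$, form a reversal.

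*Cross-validation follows the reversal.* Choose the balls and $\delta$ so that the opening observation holds with $2\delta$, for all candidates and both distributions. Fix a training set with cell frequencies within $\delta$ of $\mu_i$.

After a uniformly random ordering, the complement of each fold is a uniformly random subset of size at least $m/3$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability that a cell frequency in $n$ draws deviates by more than $\delta$ by $2e^{-2n\delta^2}$. There are eight cells and at most $m$ folds. So with probability at least
$$1-16\,m\,e^{-2m\delta^2/3},$$
every fold's complement has frequencies within $2\delta$ of $\mu_i$.

On that event, every fitted candidate makes the guesses computed above throughout the four balls. Its validation error rate is then within $O(\delta)$ of the error of those guesses under $\mu_i$. For small $\delta$, cross-validation selects a best candidate in the table, and retraining gives the listed guess near $b+t$.

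For large $m$ this happens with probability at least $1/2$, uniformly over the training sets under consideration. So cross-validation follows the reversal, and Theorem 3(b) applies. QED.
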